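\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,float,hyperref}
\floatstyle{ruled}
\newfloat{subroutine}{htbp}{loa}
\floatname{subroutine}{Subroutine}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cum}{\mathsf{cum}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\myparagraph}[1]{\medskip\emph{#1}}

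\title{Independent Component Analysis with Arbitrary Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In independent component analysis (ICA) one is given samples of $X=AS$, where $S\in\R^n$ has independent coordinates, and must find the invertible matrix $A$. Anderson, Goyal, Nandi and Rademacher solved this problem efficiently when the sources $S_i$ have finite $(1+\gamma)$-moments and satisfy a fourth cumulant condition. We remove both assumptions. Our algorithm separates, up to error $\eps$, every source whose Kolmogorov distance from the Gaussians is at least a constant $\kappa$. For atomless sources it uses $n^{O(1/\kappa^2)}/\eps^2$ samples and polynomial time. The number of samples does not depend on the tails of the sources or on the condition number of $A$. For Cauchy and other stable sources, and under the fourth cumulant condition, the exponent of $n$ is an absolute constant. The main tool is a substitute for cumulants that needs no moments: the logarithm of the convolution operator, acting on bounded band-limited functions.
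\end{abstract}

\section{Introduction}

Blind source separation asks one to reconstruct several signals after seeing only mixtures of them. Independent component analysis (ICA) is its linear version. The observations are i.i.d.\ copies of $X=AS$, where $A\in\R^{n\times n}$ is an unknown invertible matrix and the \emph{sources} $S_1,\dots,S_n$ are independent, nonconstant, and have unknown distributions. If at most one source is Gaussian, then the distribution of $X$ determines $A$ up to the order and the scaling of its columns \cite{Comon}. This classical theorem places no restriction on the tails of the sources; see \cite{Forre} for a recent exposition.

Efficient algorithms have asked for much more. Those of \cite{DL,FJK,GVX} need at least four moments, and the sharp sample bounds of \cite{AY} need more than eight. Anderson, Goyal, Nandi and Rademacher \cite{AGNR} lowered the requirement to $\E\abs{S_i}^{1+\gamma}\le M$ for some $\gamma>0$. Their running time is a polynomial of degree $O(1/\gamma)$. Its arguments are $n$, $M$, bounds on the singular values of $A$, the inverse accuracy and failure probability, and two parameters that quantify the fourth cumulants of the truncated sources. They also dispensed with moments in the special case of unitary $A$. For general $A$ their method relies on the centroid body, which exists only when the mean is finite. The sequel \cite{AGNR2} keeps the assumption and notes that it excludes Cauchy sources. We know of no polynomial time guarantee for general $A$ under a weaker tail condition.

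This leaves a gap between the models that are identifiable and those known to be efficiently learnable. Is it enough for the sources to be noticeably different from Gaussians? We show that it is.

\subsection{Our results}

Throughout, $n\ge2$ and a prime denotes an independent copy. As there may be no moments, we fix the scale of a real random variable $S$ by quantiles. We call $S$ \emph{$p$-normalized} if
\[
\Pr[\abs{S-S'}\le1]\ge p\qquad\text{and}\qquad\Pr[\abs{S-S'}\ge1]\ge p .
\]
This says nothing about tails. Any atomless $S$ becomes $\frac12$-normalized after division by the median of $\abs{S-S'}$. More generally, if the largest atom of $S$ has mass $a<1$, then some multiple of $S$ is $\frac{1-a}2$-normalized.

We measure non-Gaussianity through the characteristic function $\phi_S$ near the origin. Put
\[
V_S(t):=\E\min\{t^2(S-S')^2,1\},\qquad t_\theta(S):=\sup\{t\ge0: V_S(t)\le\theta\},
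\]
\[
\nu_\theta(S):=\inf_{\mu\in\R,\ \sigma\ge0}\ \sup_{\abs t\le t_\theta(S)}\bigl|\phi_S(t)-e^{\ii\mu t-\sigma^2t^2/2}\bigr| .
\]
Roughly, $t_\theta$ is the frequency at which $\abs{\phi_S}$ has dropped to $1-\theta$, and $\nu_\theta$ is the error of the best Gaussian fit up to that frequency. Translating or rescaling $S$ does not change $\nu_\theta(S)$.

We say that an algorithm has \emph{complexity} $N$ if it draws at most $N$ samples, performs at most $N$ operations on real numbers, and solves linear programs of total size at most $N$. The operations include elementary functions, drawing a Gaussian, and diagonalizing a symmetric $n\times n$ matrix. As in \cite{AGNR}, we do not track the representation of real numbers.

\begin{theorem}[ICA with arbitrary tails]\label{thm:main}
Let $X=AS$ be an ICA model with $p$-normalized sources, and let $\theta:=10^{-9}p/n^3$. Let $\Delta,\eps,\delta\in(0,1)$.
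\begin{enumerate}
\item Given $p,\Delta,\eps$, Algorithm~\ref{alg:main} outputs a matrix $W$ for which the following holds with probability at least $9/10$. There is a permutation $\pi$ of $[n]$ such that every $i$ with $\nu_\theta(S_i)\ge\Delta$ satisfies
\begin{equation}\label{eq:separation}
(WA)_{\pi(i),i}\neq0\qquad\text{and}\qquad\sum_{j\ne i}(WA)_{\pi(i),j}^2\le\eps^2\,(WA)_{\pi(i),i}^2 .
\end{equation}
If at most one source has $\nu_\theta(S_i)<\Delta$, then \eqref{eq:separation} holds for all $i$. The complexity is $\poly(n,1/p,1/\Delta)/\eps^2$.
\item Suppose that at most one source has $\nu_\theta(S_i)<\Delta$ and that the columns $A_i$ have unit norm. With complexity $\poly(n,1/p,1/\Delta,\log(2/\delta))/\eps^2$ one can compute $b_1,\dots,b_n$ such that, with probability at least $1-\delta$, there are signs $\alpha_i$ and a permutation $\pi$ with $\norm{A_i-\alpha_ib_{\pi(i)}}\le\eps$ for all $i$.
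\end{enumerate}
The polynomials are universal: they depend neither on $A$ nor on the sources.
\end{theorem}

In part~1 the normalization only fixes the units in which the error is measured, because scale factors can be moved into $A$. Part~2 has the same conclusion as the main theorem of \cite{AGNR}, with $p$-normalization in place of their normalization $\E\abs{S_i}=1$.

The hypothesis on $\nu_\theta$ follows from the plainest quantitative form of non-Gaussianity. Recall that the Kolmogorov distance $d_K$ is the uniform distance between distribution functions.

\begin{theorem}\label{thm:kolmogorov}
Let $\kappa\in(0,1)$. Theorem~\ref{thm:main} remains true if the condition $\nu_\theta(S_i)\ge\Delta$ is replaced throughout by ``$d_K(S_i,G)\ge\kappa$ for every Gaussian $G$,'' and $1/\Delta$ in the complexity bounds is replaced by $(n/(p\kappa))^{O(1/\kappa^2)}$.
\end{theorem}

In particular, for \emph{every} fixed nonconstant, non-Gaussian distribution, ICA with sources from that distribution has complexity $\poly(n)/\eps^2$. The tail $\Pr[\abs{S_i}>t]$ may decay like $1/\log t$, the distribution may be discrete, and its fourth cumulant may vanish.

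There is evidence that the exponent must grow like $1/\kappa^2$. Part~1 allows $n-1$ of the sources to be Gaussian, so it covers the hidden direction problem of Diakonikolas, Kane and Stewart \cite{DKS}. They prove a statistical query lower bound of $n^{\Omega(k)}$ when the hidden source is a slightly smoothed $k$-point Gauss--Hermite quadrature, and that source has $\kappa$ of order $k^{-1/2}$. We prove no lower bound for general algorithms.

For familiar heavy-tailed families the exponent is an absolute constant. Following \cite{AGNR}, let $T_r$ be the \emph{Gaussian damping} of $T$, whose distribution is that of $T$ reweighted by $e^{-x^2/r^2}$. Let $\cum_4$ denote the fourth cumulant. For $R\ge1$ and $\Delta_4\in(0,1]$, consider the following condition on $T=S-S'$:
\begin{equation}\label{eq:damped}
\E e^{-T^2/R^2}\ge\tfrac12\qquad\text{and}\qquad\abs{\cum_4(T_r)}\ge\Delta_4\quad\text{for all }r\ge R .
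\end{equation}

\begin{corollary}\label{cor:families}
Let $X=AS$ be an ICA model in which $A$ has unit columns. The conclusion of part~2 of Theorem~\ref{thm:main} can be achieved, given the parameters named below, with complexity
\begin{enumerate}
\item $\poly(n,1/p,1/(2-\alpha),\log(2/\delta))/\eps^2$, if the sources are $p$-normalized and stable with indices anywhere in $(0,\alpha]$, where $\alpha<2$;
\item $\poly(n,R,1/\Delta_4,\log(2/\delta))/\eps^2$, if every source satisfies \eqref{eq:damped}.
\end{enumerate}
\end{corollary}

Part~2 of the corollary is the direct comparison with \cite{AGNR}. Both of their theorems have complexity polynomial in a radius $R$ at which the damped sources keep constant mass and have large fourth cumulants, and they show that under their hypotheses all large radii qualify. In \eqref{eq:damped} we take $R$ to be a point from which on this is so. (We do not cover an isolated smaller radius at which the damped cumulant happens to be large.) With this reading, the corollary removes from their main theorem the moment assumption, absolute continuity, and all dependence on $\gamma$, $M$ and the singular values of $A$. It removes unitarity from their second theorem. It also brings the dependence on $\eps$ down to the parametric rate $1/\eps^2$.

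We have not optimized the other exponents, and they are large. The proof of part~1 of Theorem~\ref{thm:main} gives $O(n^{30}p^{-10}\Delta^{-8}\eps^{-2})$ samples. For light-tailed sources with nonzero fourth cumulants, \cite{AY} needs far fewer.

\myparagraph{Idea of the algorithm.}
There are three phases. The first finds coordinates in which the mixing matrix is well conditioned and the data lie near the origin with high probability. The second estimates two matrices that are diagonal in the basis of the sources, and diagonalizes them simultaneously. This separates the sources, but only relative to scales set by their rare large values. The third phase removes that dependence on the tails with one linear program per source.

\myparagraph{Whitening with a small sample.}
Without moments the empirical covariance matrix has no limit. But the empirical \emph{correlation} matrix of independent symmetric variables is close to the identity after $O(n^2)$ samples, whatever their tails. We whiten with a sample of about this size, independently of $\eps$. Each source is then scaled to one of its own inverse polynomial quantiles, where its non-Gaussianity is still visible.

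\myparagraph{Band-limited cumulants.}
For a random vector $Y$ let $P_Yf(x)=\E f(x+Y)$. Formally, the cumulants of $Y$ are the numbers $(\log P_Y)f(0)$ for monomials $f$. We use bounded band-limited functions $f$ instead. By Bernstein's inequality, $P_Y$ is close to the identity on this space as soon as $Y$ is small with high probability, no matter how large $Y$ is otherwise. So the logarithm exists, is additive over independent sums, and can be estimated from its power series. We apply it to a polynomial in $y/\norm y$ times a function of $\norm y$. The result has the same rank-one decomposition as a classical cumulant tensor. These test functions do not decay at infinity, so an enormous sample still contributes its direction. This matters for very heavy tails, where a typical sample is either negligible or enormous at the working scale.

\myparagraph{Previous work related to our techniques.}
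That whitening can succeed without second moments was found by Chen and Bickel \cite{CB}, and \cite{AGNR2} analyzes it under $(1+\gamma)$-moments. Yeredor \cite{Yeredor} and Goyal, Vempala and Xiao \cite{GVX} diagonalize derivatives of the logarithm of the characteristic function, which requires moments. Our second phase follows their outline, including the use of randomness to separate eigenvalues. Diagonalizing two scatter matrices goes back to Cardoso \cite{Cardoso}. The robust version of Oja, Sirki\"a and Eriksson \cite{OSE} can avoid moments, but needs the sources to have distinct generalized kurtoses, which rules out identically distributed sources. Estimators based on characteristic functions or ranks \cite{CB,IP} also tolerate heavy tails; their guarantees are asymptotic in fixed dimension and do not bound the running time.

For infinitely divisible $Y$, the operator $\log P_Y$ is the generator of the associated L\'evy process. Our decomposition then reflects the standard fact that independent components have a L\'evy measure carried by the axes; Kidmose \cite{Kidmose} used the stable case of this fact for ICA. Estimating a convolution logarithm from its series is known from decompounding \cite{BG}. Our linear program is a weighted form of the $\ell_1$ programs of Spielman, Wang and Wright \cite{SWW} and of the rounding step of Qu, Sun and Wright \cite{QSW}, which were designed for sparse signals. To our knowledge the band-limited cumulants of Section~\ref{sec:cumulants}, and the tail-free guarantees they lead to, are new.

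\myparagraph{Organization.}
Section~\ref{sec:prelim} collects notation and quoted results. Section~\ref{sec:whitening} treats whitening. Section~\ref{sec:cumulants} develops band-limited cumulants, and Section~\ref{sec:diag} uses them to separate the sources. Section~\ref{sec:lp} analyzes the linear program. Section~\ref{sec:nongauss} proves lower bounds on $\nu_\theta$, and Section~\ref{sec:together} completes the proofs of the results above.

\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean norm of a vector and for the operator norm, and $\norm\cdot_F$ for the Frobenius norm. The $i$th column of a matrix $C$ is $C_i$, and $e_i$ is the $i$th standard basis vector. A real matrix $E$ is \emph{unitary} if $E^TE=I$. The letters $K,K_0,K_1,\dots$ and the constants in $O(\cdot)$ are absolute. An \emph{ICA model} is $X=AS$ with $A$ invertible and $S_1,\dots,S_n$ independent. If one of our procedures needs the inverse square root of a matrix that is not positive definite, it stops with an arbitrary output.

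Let $S$ be a real random variable. The function $V_S$ is continuous and nondecreasing on $[0,\infty)$, and $V_S(0)=0$. So $V_S(t_\theta(S))=\theta$ whenever $t_\theta(S)$ is finite. It is finite if $S$ is $p$-normalized and $\theta<p$, since then $V_S(1)\ge p$. The characteristic function of $S-S'$ is $\abs{\phi_S}^2$, and $\frac17\min\{x^2,1\}\le1-\frac{\sin x}x\le2\min\{x^2,1\}$. Hence
\begin{equation}\label{eq:V}
\frac{V_S(t)}7\le\frac1t\int_0^t\bigl(1-\abs{\phi_S(\tau)}^2\bigr)\,d\tau\le2V_S(t)\qquad(t>0).
\end{equation}

We will use a standard property of differences of i.i.d.\ variables.

\begin{lemma}\label{lem:smallball}
For $0<a\le b$ we have $\Pr[\abs{S-S'}\le a]\ge\frac a{5b}\Pr[\abs{S-S'}\le b]$.
\end{lemma}
\begin{proof}
Let $p_k=\Pr[ka\le S<(k+1)a]$. Then $\Pr[\abs{S-S'}\le a]\ge\sum_kp_k^2$. By Cauchy--Schwarz,
\[
\Pr[\abs{S-S'}\le b]\le\sum_{\abs{k-l}\le\lceil b/a\rceil}p_kp_l\le(2\lceil b/a\rceil+1)\sum_kp_k^2\le\frac{5b}a\sum_kp_k^2 .\qedhere
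\]
\end{proof}

\subsection{Results from analysis and matrix perturbation}

An entire function $g$ has \emph{exponential type at most $1$} if $\abs{g(z)}e^{-c\abs z}$ is bounded for every $c>1$.

\begin{theorem}[{\cite[Theorems 6.2.4 and 11.1.2]{Boas}}]\label{thm:bernstein}
Let $g$ have exponential type at most $1$, and let $\abs g\le1$ on $\R$. Then $\abs{g(z)}\le e^{\abs{\im z}}$ for all complex $z$, and $\abs{g'}\le1$ on $\R$ (Bernstein's inequality).
\end{theorem}

Let $Y$ be a real random variable, let $G$ be a standard Gaussian, and let $L,u>0$. We need Esseen's smoothing inequality and the truncation inequality \cite[Chapter 3]{Durrett}:
\begin{align}
d_K(Y,G)&\le K\int_0^L\bigl|\phi_Y(t)-e^{-t^2/2}\bigr|\,\frac{dt}t+\frac KL,\label{eq:esseen}\\
\Pr[\abs Y>2/u]&\le\frac1u\int_{-u}^u(1-\phi_Y(t))\,dt .\label{eq:truncation}
\end{align}

\begin{theorem}[Davis--Kahan, in the form of {\cite[Corollary 1]{YWS}}]\label{thm:dk}
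Let $H,\tilde H$ be symmetric matrices, and let $v,\tilde v$ be unit eigenvectors for their $j$th largest eigenvalues. If that eigenvalue of $H$ is at distance at least $g>0$ from the other $n-1$ eigenvalues of $H$, then $\min_\pm\norm{\tilde v\pm v}\le2^{3/2}\norm{\tilde H-H}/g$.
\end{theorem}

\section{Whitening with a small sample}\label{sec:whitening}

The first phase brings an arbitrary ICA model into the following position.

\begin{definition}[Tame model]\label{def:tame}
An ICA model $Y=CZ$ is \emph{$\theta$-tame} if
\begin{enumerate}
\item[(a)] the columns of $C$ have unit norm and $\frac13I\preceq C^TC\preceq3I$;
\item[(b)] $\sum_i\E\min\{Z_i^2,1\}\le1/(400n)$;
\item[(c)] $t_\theta(Z_i)\le1$ for all $i$; in particular $V_{Z_i}(1)\ge\theta$.
\end{enumerate}
\end{definition}

By Cauchy--Schwarz, and because $\norm Y^2\le3\norm Z^2$, a tame model satisfies
\begin{equation}\label{eq:small}
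\sum_i\E\min\{\abs{Z_i},2\}\le\frac1{10},\qquad\E\bigl[\min\{\norm Y,2\}^2\bigr]\le\frac1{100}.
\end{equation}

\begin{subroutine}[ht]
\caption{Whitening}\label{sub:whiten}
\begin{algorithmic}[1]
\Require Samples of $X$, parameter $p$.
\Ensure A matrix $B$ and a point $X^{(0)}$.
\State Let $m=\lceil10^6n^2/p\rceil$. Draw a sample $X^{(0)}$ and independent copies $D^{(1)},\dots,D^{(m)}$ of $X-X'$.
\State Return $B=\bigl(\sum_kD^{(k)}D^{(k)T}\bigr)^{-1/2}$ and $X^{(0)}$.
\end{algorithmic}
\end{subroutine}

Once the output is fixed, $Y:=B(X-X^{(0)})$ follows the ICA model $Y=CZ$, where
\[
\lambda_i:=\norm{BA_i},\qquad C_i:=BA_i/\lambda_i,\qquad Z_i:=\lambda_i(S_i-S_i^{(0)}),\qquad S^{(0)}:=A^{-1}X^{(0)}.
\]

\begin{lemma}[Correctness of Subroutine~\ref{sub:whiten}]\label{lem:whiten}
Let the sources be $p$-normalized and let $\theta=10^{-9}p/n^3$. With probability at least $0.98$, the model $Y=CZ$ is $\theta$-tame and $\lambda_i\le\sqrt2$ for all $i$.
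\end{lemma}

\begin{proof}
Write $D^{(k)}=AT^{(k)}$ and $\rho_i^2=\sum_k(T^{(k)}_i)^2$. Let $w_i=(T_i^{(1)},\dots,T_i^{(m)})/\rho_i$, with $0/0=0$, and let $\Gamma_{ij}=\inner{w_i}{w_j}$. We exclude four events.

First, some $\rho_i$ is less than $1$ with probability at most $n(1-p)^m<10^{-3}$.

Second, the vectors $w_i$ are independent, have norm at most $1$, and have distributions invariant under permutations and sign changes of coordinates. For $i\ne j$ this gives $\E\Gamma_{ij}^2=\sum_k\E w_{ik}^2\,\E w_{jk}^2\le1/m$. So $\sum_{i\ne j}\Gamma_{ij}^2>1/4$ with probability at most $4n^2/m<10^{-3}$.

Outside these two events, $\norm{\Gamma-I}\le1/2$. Let $A_\rho=A\diag(\rho_i)$. Then $\sum_kD^{(k)}D^{(k)T}=A_\rho\Gamma A_\rho^T$, so $B$ exists and $(BA_\rho)^TBA_\rho=\Gamma^{-1}$. The eigenvalues of this matrix lie in $[2/3,2]$, and therefore so do its diagonal entries:
\begin{equation}\label{eq:lambda}
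2/3\le\lambda_i^2\rho_i^2\le2 .
\end{equation}
This gives $\lambda_i\le\sqrt2$. Since $C=BA_\rho\diag(\lambda_i\rho_i)^{-1}$, it also gives (a).

Third, let $T=S-S^{(0)}$ with $S$ a fresh copy. By \eqref{eq:lambda},
\[
\min\{Z_i^2,1\}\le2\min\{T_i^2/\rho_i^2,1\}\le\frac{4T_i^2}{T_i^2+\rho_i^2}.
\]
The variables $T_i,T_i^{(1)},\dots,T_i^{(m)}$ are i.i.d., so the right side has unconditional mean at most $4/(m+1)$. Sum over $i$ and apply Markov's inequality to the conditional mean given the samples of the subroutine. Outside an event of probability $0.01$, that conditional mean is at most $400n/m\le1/(400n)$. This gives (b).

Fourth, let $t_i=t_\theta(S_i)$. Then
\[
\Pr[t_i^2\rho_i^2>2/3]\le\Pr\Bigl[\sum_k\min\{t_i^2(T_i^{(k)})^2,1\}>2/3\Bigr]\le\tfrac32m\theta .
\]
So outside an event of probability $\frac32nm\theta\le0.003$, \eqref{eq:lambda} yields $t_\theta(Z_i)=t_i/\lambda_i\le1$ for all $i$. This is (c).
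\end{proof}

\section{Band-limited cumulants}\label{sec:cumulants}

\subsection{Definition and additivity}

Let $\cB_n$ be the space of bounded continuous $f:\R^n\to\mathbb C$ such that, for each $x$ and each unit vector $u$, the function $t\mapsto f(x+tu)$ extends to an entire function of exponential type at most $1$. We give $\cB_n$ the supremum norm. The first bound in Theorem~\ref{thm:bernstein} controls these extensions locally uniformly by $\norm f_\infty$. It follows that $\cB_n$ is complete and, by Morera's theorem, that $P_Yf(x):=\E f(x+Y)$ defines an operator on $\cB_n$ for every random vector $Y$. These operators commute, and $P_{Y_1+Y_2}=P_{Y_1}P_{Y_2}$ for independent $Y_1,Y_2$.

Let $\nabla_yf(x):=f(x)-f(x+y)$. Bernstein's inequality gives
\begin{equation}\label{eq:difference}
\norm{\nabla_yf}_\infty\le\min\{\norm y,2\}\,\norm f_\infty,\qquad\text{and so}\qquad\norm{I-P_Y}\le\E\min\{\norm Y,2\}.
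\end{equation}
We also allow matrix-valued $f$ with entries in $\cB_n$, and then $\norm f_\infty:=\sup_y\norm{f(y)}_F$. Taking inner products with matrices of unit Frobenius norm shows that \eqref{eq:difference} still holds.

\begin{definition}[Band-limited cumulant]
Suppose $\E\min\{\norm Y,2\}<1$. For $f\in\cB_n$ let
\[
\cum(f;Y):=\bigl((\log P_Y)f\bigr)(0),\qquad\text{where }\log P_Y:=-\sum_{k\ge1}\frac{(I-P_Y)^k}k .
\]
\end{definition}

In a tame model, \eqref{eq:small} shows that these cumulants exist for $Y$ and for each $Z_i$, and that their norm is at most $\norm f_\infty$. In one dimension they are easy to compute. Let $\psi_i$ be the principal logarithm of $\phi_{Z_i}$ on $[-1,1]$, where $\abs{1-\phi_{Z_i}}\le1/10$. If $g(x)=\int e^{\ii\tau x}\,d\mu(\tau)$ for a finite complex measure $\mu$ on $[-1,1]$, then $(I-P_{Z_i})^kg(0)=\int(1-\phi_{Z_i})^k\,d\mu$. Hence
\begin{equation}\label{eq:onedim}
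\cum(g;Z_i)=\int\psi_i\,d\mu .
\end{equation}

The next lemma is the central identity of the paper.

\begin{lemma}\label{lem:additive}
Let $Y=CZ$ be tame and let $k\ge1$. Let $g\in\cB_1$ satisfy $g(-x)=(-1)^kg(x)$ and vanish to order at least $k$ at $0$. Let $q$ be a homogeneous polynomial of degree $k$ on $\R^n$, possibly matrix-valued. Define $f(0)=0$ and $f(y)=q(y/\norm y)\,g(\norm y)$ for $y\neq0$. Then $f\in\cB_n$ and
\[
\cum(f;Y)=\sum_{i=1}^n\cum(g;Z_i)\,q(C_i).
\]
\end{lemma}

\begin{proof}
Clearly $f$ is bounded. The assumptions on $g$ let us write $g(z)=z^kh(z^2)$ with $h$ entire and $\abs{h(w)}e^{-\sqrt{\abs w}}$ bounded. Then $f(y)=q(y)h(\norm y^2)$. On a line with unit direction $u$,
\[
f(x+zu)=q(x+zu)\,h\bigl(z^2+2z\inner xu+\norm x^2\bigr).
\]
This is entire in $z$, and its size is at most a polynomial in $\abs z$ times $e^{\abs z+\norm x}$. So $f\in\cB_n$.

Let $P_i=P_{Z_iC_i}$. By \eqref{eq:small} and \eqref{eq:difference}, $\sum_i\norm{I-P_i}\le1/10$. Therefore $\Lambda:=\sum_i\log P_i$ has norm at most $1/5$. The summands commute, so $\exp\Lambda=\prod_iP_i=P_Y$. In a Banach algebra, $\log\exp\Lambda=\Lambda$ whenever $\norm\Lambda<\log2$, because the composed power series converges absolutely. Thus $\log P_Y=\sum_i\log P_i$.

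Finally, $(I-P_i)^lf(0)$ involves only the values of $f$ on the line $\R C_i$, for every $l$. By the parity of $g$ we have $f(tC_i)=q(C_i)g(t)$ for all real $t$. Hence $((\log P_i)f)(0)=q(C_i)\,\cum(g;Z_i)$.
\end{proof}

\subsection{Estimation}

\begin{lemma}\label{lem:estimate}
Let $Y=CZ$ be tame, let $f\in\cB_n$ be matrix-valued, and let $N=4^L$ for an integer $L\ge1$. From at most $N$ samples of $Y$ and $N$ evaluations of $f$ one can compute a real linear combination $\tilde c$ of values of $f$ such that
\[
\E\norm{\tilde c-\cum(f;Y)}_F^2\le\norm f_\infty^2/N .
\]
\end{lemma}

\begin{proof}
For independent copies $Y^{(1)},\dots,Y^{(k)}$ of $Y$, the random matrix
\[
\nabla_{Y^{(1)}}\cdots\nabla_{Y^{(k)}}f(0)=\sum_{F\subseteq[k]}(-1)^{\abs F}f\Bigl(\sum_{j\in F}Y^{(j)}\Bigr)
\]
has mean $(I-P_Y)^kf(0)$. By \eqref{eq:difference} and \eqref{eq:small}, its expected squared norm is at most $100^{-k}\norm f_\infty^2$. For $k=1,\dots,L$ let $\tilde c_k$ be the average of $N/4^k$ independent copies of it, and put $\tilde c=-\sum_{k\le L}\tilde c_k/k$. This takes $\sum_kkN/4^k\le N$ samples and $\sum_k2^kN/4^k\le N$ evaluations. The variance is at most $\norm f_\infty^2\sum_k25^{-k}/N\le\norm f_\infty^2/(24N)$. The bias is at most $\norm f_\infty\sum_{k>L}10^{-k}\le\norm f_\infty/(9\sqrt N)$.
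\end{proof}

\section{Diagonalization via band-limited cumulants}\label{sec:diag}

In this section $Y=CZ$ is a $\theta$-tame model, $\Delta\in(0,1)$, and $J:=\lceil60/\Delta\rceil$. We first choose bounded replacements for the monomials $x^2$, $x^3$ and $x^4$. For $s\in[0,1]$ let
\[
a_s(x):=\int_0^s(1-\cos\tau x)\,d\tau=s-\frac{\sin sx}x,\qquad b_s(x):=\int_0^s\sin\tau x\,d\tau=\frac{1-\cos sx}x .
\]
For $j\in[J]$ and $s=j/J$ let
\[
g^{(2)}:=a_1,\qquad g_j^{(3)}:=b_s-s^2b_1,\qquad g_j^{(4)}:=a_s-s^3a_1 .
\]
These functions lie in $\cB_1$ and are bounded by $2$. We have $a_s(x)=s^3x^2/6+O(x^4)$ and $b_s(x)=s^2x/2+O(x^3)$. So a function with superscript $k$ satisfies the hypotheses of Lemma~\ref{lem:additive} for that $k$. Put $\Psi_i(s):=\int_0^s\psi_i$. By \eqref{eq:onedim},
\begin{align*}
d_i&:=\cum(g^{(2)};Z_i)=-\re\Psi_i(1),\\
c_{ij}^{(3)}&:=\cum(g_j^{(3)};Z_i)=\im\bigl(\Psi_i(s)-s^2\Psi_i(1)\bigr),\\
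c_{ij}^{(4)}&:=\cum(g_j^{(4)};Z_i)=-\re\bigl(\Psi_i(s)-s^3\Psi_i(1)\bigr).
\end{align*}
For $0.9\le x\le1$ we have $\frac12(1-x^2)\le-\log x\le1-x^2$. Together with \eqref{eq:V} this gives
\begin{equation}\label{eq:d}
\frac\theta{14}\le\frac{V_{Z_i}(1)}{14}\le d_i\le\min\{2V_{Z_i}(1),1\}.
\end{equation}

Unlike the classical third and fourth cumulants, these families detect every departure from Gaussianity.

\begin{lemma}\label{lem:signal}
If $\nu_\theta(Z_i)\ge\Delta$, then $\abs{c_{ij}^{(k)}}>J^{-3}$ for some $j\in[J]$ and $k\in\{3,4\}$.
\end{lemma}

\begin{proof}
Drop the index $i$, put $h=1/J$, and suppose that all $\abs{c_j^{(k)}}\le h^3$. Let $\mu=2\im\Psi(1)$, $\sigma^2=6d$, and $Q(s)=\ii\mu s^2/2-\sigma^2s^3/6$. Then $\Psi(jh)-Q(jh)=\ii c_j^{(3)}-c_j^{(4)}$, so
\begin{equation}\label{eq:grid}
\abs{\Psi(jh)-Q(jh)}\le2h^3\qquad(0\le j\le J).
\end{equation}
We want to differentiate this estimate. No modulus of continuity for $\psi$ has been assumed, but the case $j=1$ supplies one. Indeed, $-\re\Psi(h)=c_1^{(4)}+h^3d\le2h^3$. Since $1-\abs{\phi_Z}^2\le-2\re\psi$, \eqref{eq:V} gives $V_Z(h)\le28h^2$. The event $\abs{Z'}\le1$ is independent of $Z$ and has probability at least $1/2$. On this event,
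\[
\min\{h^2Z^2,1\}\le2\min\{h^2(Z-Z')^2,1\}+2h^2 .
\]
Hence $\E\min\{h^2Z^2,1\}\le4V_Z(h)+4h^2\le116h^2$. For $t,t'\in[0,1]$ with $\abs{t-t'}\le h$ it follows that
\[
\abs{\psi(t)-\psi(t')}\le2\abs{\phi_Z(t)-\phi_Z(t')}\le2\E\min\{h\abs Z,2\}\le44h .
\]
Also $\abs{Q''}\le\abs\mu+\sigma^2\le8$ on $[0,1]$. By \eqref{eq:grid}, the averages of $\psi$ and $Q'$ over each interval $[(j-1)h,jh]$ differ by at most $4h^2$. So $\abs{\psi-Q'}\le44h+8h+4h^2\le56h$ on $[0,1]$.

Both $\psi$ and $Q'$ have nonpositive real part, and the exponential is $1$-Lipschitz on the left half-plane. Therefore $\abs{\phi_Z(t)-e^{\ii\mu t-\sigma^2t^2/2}}\le56h<\Delta$ on $[0,1]$, and by conjugation on $[-1,1]$. As $t_\theta(Z)\le1$, this contradicts $\nu_\theta(Z)\ge\Delta$.
\end{proof}

\begin{subroutine}[ht]
\caption{Diagonalization}\label{sub:diag}
\begin{algorithmic}[1]
\Require Samples of a $\theta$-tame model $Y$, parameters $\theta,\Delta$, accuracy $\zeta\in(0,1)$.
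\Ensure A matrix $\tilde M$ and an orthonormal basis $u_1,\dots,u_n$.
\State For $j\in[J]$ draw $x_j\in\R^n$ and $G_j\in\R^{n\times n}$ with independent standard Gaussian entries.
\State With $\hat y=y/\norm y$, define
\[
f_M(y)=\hat y\hat y^Tg^{(2)}(\norm y),\qquad f_H(y)=\hat y\hat y^T\sum_{j=1}^J\Bigl(\inner{x_j}{\hat y}\,g_j^{(3)}(\norm y)+\inner{\hat y}{G_j\hat y}\,g_j^{(4)}(\norm y)\Bigr).
\]
\State Compute estimates $\tilde M$ of $\cum(f_M;Y)$ and $\tilde H$ of $\cum(f_H;Y)$ by Lemma~\ref{lem:estimate}, taking for $N$ the least power of $4$ above $K_1n^6J^8/(\theta^4\zeta^2)$.
\State Return $\tilde M$ and an orthonormal eigenbasis of $\tilde M^{-1/2}\tilde H\tilde M^{-1/2}$.
\end{algorithmic}
\end{subroutine}

Call an index $i$ \emph{good} if $\nu_\theta(Z_i)\ge\Delta$, or if this inequality holds for all indices other than $i$.

\begin{lemma}[Correctness of Subroutine~\ref{sub:diag}]\label{lem:diag}
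If $K_1$ is large enough, then the following holds with probability at least $0.96$. The matrix $U:=\tilde M^{-1/2}C\diag(\sqrt{d_i})$ satisfies $\norm{U-E}\le\zeta$ for a unitary matrix $E$. Moreover, there is a permutation $\pi$ such that $\min_\pm\norm{u_{\pi(i)}\pm E_i}\le\zeta$ for every good $i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:additive}, the matrices being estimated are
\[
M=\sum_id_iC_iC_i^T,\qquad H=\sum_i\omega_id_iC_iC_i^T,\qquad\text{where }\omega_i=\frac1{d_i}\sum_j\Bigl(c_{ij}^{(3)}\inner{x_j}{C_i}+c_{ij}^{(4)}\inner{C_i}{G_jC_i}\Bigr).
\]

We first separate the $\omega_i$. Let $\nu_\theta(Z_i)\ge\Delta$ and $l\ne i$. Then $\omega_i-\omega_l$ is a centered Gaussian with variance
\[
\sum_j\Bigl\|\frac{c_{ij}^{(3)}}{d_i}C_i-\frac{c_{lj}^{(3)}}{d_l}C_l\Bigr\|^2+\sum_j\Bigl\|\frac{c_{ij}^{(4)}}{d_i}C_iC_i^T-\frac{c_{lj}^{(4)}}{d_l}C_lC_l^T\Bigr\|_F^2 .
\]
Property (a) implies $\abs{\inner{C_i}{C_l}}\le2/3$. So $C_i$ is at distance at least $1/2$ from every multiple of $C_l$, and likewise for $C_iC_i^T$ and $C_lC_l^T$. By Lemma~\ref{lem:signal} and $d_i\le1$, the standard deviation is at least $J^{-3}/2$. Take a union bound over at most $n^2$ pairs. With probability at least $0.99$,
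\begin{equation}\label{eq:gap}
\abs{\omega_i-\omega_l}\ge\frac1{200n^2J^3}\qquad\text{for all good $i$ and all }l\ne i .
\end{equation}
Here we used that each such pair contains an index with $\nu_\theta\ge\Delta$.

Next, $\norm{f_M}_\infty\le2$ and $\norm{f_H}_\infty\le2\sum_j(\norm{x_j}+\norm{G_j}_F)$. The last quantity has mean at most $4Jn$. By Markov's inequality and Lemma~\ref{lem:estimate}, with probability at least $0.97$,
\[
\norm{f_H}_\infty\le400Jn,\qquad\norm{\tilde M-M}\le20/\sqrt N,\qquad\norm{\tilde H-H}\le4000Jn/\sqrt N .
\]
Assume these bounds and \eqref{eq:gap}. By \eqref{eq:d} and (a), $M\succeq(\theta/42)I$, and so $\tilde M\succeq(\theta/84)I$. Since $UU^T=\tilde M^{-1/2}M\tilde M^{-1/2}$, we get $\norm{UU^T-I}=O(1/(\theta\sqrt N))$. Let $E$ be obtained from $U$ by replacing all its singular values by $1$. Then $\norm{U-E}\le\norm{UU^T-I}\le\zeta$.

We have $\tilde M^{-1/2}H\tilde M^{-1/2}=U\diag(\omega_i)U^T$. Also $\abs{\omega_id_i}\le\norm{f_H}_\infty$, because $\omega_id_iC_iC_i^T$ is the cumulant of $Z_i$ for the function $t\mapsto f_H(tC_i)$. So $\abs{\omega_i}=O(Jn/\theta)$, and
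\[
\bigl\|\tilde M^{-1/2}\tilde H\tilde M^{-1/2}-E\diag(\omega_i)E^T\bigr\|=O\Bigl(\frac{Jn}{\theta^2\sqrt N}\Bigr).
\]
Let $\pi$ match the eigenvalues of these two matrices in decreasing order. By Theorem~\ref{thm:dk} and \eqref{eq:gap}, the eigenvector error for a good index is $O(n^3J^4/(\theta^2\sqrt N))$, which is at most $\zeta$.
\end{proof}

\section{Refinement via linear programming}\label{sec:lp}

Lemma~\ref{lem:diag} controls errors in the whitened coordinates. In the original units, an error of size $\zeta$ can be magnified by $\lambda_j/\lambda_i$, and this ratio is unbounded when tails are arbitrary. We therefore need an estimate whose error is proportional to the \emph{small} values of the source being extracted. Weighted least absolute deviations provide one. In the next lemma the required accuracy $\zeta$ depends on the probability $q$, but not otherwise on the threshold $r$.

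\begin{subroutine}[ht]
\caption{Refinement}\label{sub:lp}
\begin{algorithmic}[1]
\Require Samples of a random vector $D$, a unit vector $u$, accuracy $\zeta$.
\Ensure A vector $x$.
\State Draw $N'=\lceil300n/\zeta^2\rceil$ samples $D^{(1)},\dots,D^{(N')}$.
\State Return a solution of the linear program
\[
\text{minimize}\quad\frac1{N'}\sum_k\frac{\abs{\inner x{D^{(k)}}}}{\sqrt{1+\norm{D^{(k)}}^2}}\quad\text{subject to}\quad\inner xu=1 .
\]
\end{algorithmic}
\end{subroutine}

\begin{lemma}[Correctness of Subroutine~\ref{sub:lp}]\label{lem:lp}
Let $\theta\in(0,1)$ and $D=UT$. Suppose that $T$ has independent symmetric coordinates, $\Pr[\norm T\le1]\ge1/2$, and $\E\min\{T_j^2,1\}\ge\theta/2$ for all $j$. Fix $i$ and $r\in[0,1]$, let $q=\Pr[\abs{T_i}\le r]$, and let $0<\zeta\le q\theta/2400$. Suppose that $\norm{U-E}\le\zeta$ and $\min_\pm\norm{u\pm E_i}\le\zeta$ for a unitary matrix $E$.

Then with probability at least $1-1/(100n)$, for every feasible $x$ with value within $qr$ of the optimum, the vector $v=U^Tx$ satisfies $v_i\ne0$ and
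\[
\norm{v-v_ie_i}\le500\,r\abs{v_i}/\theta .
\]
\end{lemma}

\begin{proof}
Changing the sign of $u$ changes only the sign of $x$, so assume $\norm{u-E_i}\le\zeta$. Write $\tilde\E$ for the average over the $N'$ samples, and let
\[
\xi=\frac T{\sqrt{1+\norm T^2}},\qquad w=\sqrt{\frac{1+\norm T^2}{1+\norm{UT}^2}},\qquad\beta=U^{-1}u .
\]
Then $\norm\xi\le1$, $\abs{w-1}\le2\zeta$, and $\norm{\beta-e_i}\le2\zeta/(1-\zeta)\le4\zeta$. In terms of $v$, the program minimizes $\Phi(v):=\tilde\E\bigl[w\abs{\inner v\xi}\bigr]$ subject to $\inner v\beta=1$. Let $v=v_ie_i+z$, with $z_i=0$, be feasible and within $qr$ of optimal. We bound $\Phi(v)-\abs{v_i}\Phi(e_i)$ from both sides.

\emph{Upper bound.} Feasibility gives $1\le\abs{v_i}\beta_i+4\zeta\norm z$, where $1/2\le\beta_i\le2$. The vector $e_i/\beta_i$ is feasible and $\Phi(e_i)\le2$. Therefore
\begin{equation}\label{eq:upper}
\Phi(v)\le\Bigl(\frac{\Phi(e_i)}{\beta_i}+qr\Bigr)\bigl(\abs{v_i}\beta_i+4\zeta\norm z\bigr)\le\abs{v_i}\Phi(e_i)+2qr\abs{v_i}+20\zeta\norm z .
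\end{equation}

\emph{Three averages.} Let $F$ be the event $\abs{T_i}\le r$. Each of $\one_F$, $\one_F\xi\xi^T$ and $\one_{F^c}\sgn(\xi_i)\xi$ has norm at most $1$, using the Frobenius norm for the matrix. By Chebyshev's inequality, with probability at least $1-1/(100n)$ all three sample averages are within $\zeta$ of their means. Assume this.

The distribution of $T$ and the event $F$ are invariant under sign changes of coordinates. So $\E[\one_F\xi\xi^T]$ is diagonal, and $\E[\one_{F^c}\sgn(\xi_i)\xi_j]=0$ for $j\ne i$. For $j\ne i$, independence gives
\[
\E[\one_F\xi_j^2]\ge q\,\Pr\Bigl[\sum_{l\ne i,j}T_l^2\le1\Bigr]\,\E\frac{T_j^2}{3+T_j^2}\ge q\cdot\frac12\cdot\frac\theta8=\frac{q\theta}{16}.
\]
Since $\norm z\,\abs{\inner z\xi}\ge\inner z\xi^2$, we conclude that
\begin{equation}\label{eq:averages}
\begin{gathered}
\tilde\E\bigl[w\one_F\abs{\inner z\xi}\bigr]\ge\frac12\Bigl(\frac{q\theta}{16}-\zeta\Bigr)\norm z,\qquad\tilde\E[w\one_F]\le4q,\\
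\bigl|\tilde\E[w\one_{F^c}\sgn(\xi_i)\inner z\xi]\bigr|\le3\zeta\norm z .
\end{gathered}
\end{equation}

\emph{Lower bound.} Choose $s\in\{-1,1\}$ with $sv_i=\abs{v_i}$. On $F$ we have $\abs{\xi_i}\le r$. Hence
\[
\abs{\inner v\xi}-\abs{v_i}\abs{\xi_i}\ge
\begin{cases}
\abs{\inner z\xi}-2r\abs{v_i}&\text{on }F,\\
s\,\sgn(\xi_i)\inner z\xi&\text{on }F^c.
\end{cases}
\]
Multiply by $w$, average, and use \eqref{eq:averages}:
\[
\Phi(v)-\abs{v_i}\Phi(e_i)\ge\Bigl(\frac{q\theta}{32}-4\zeta\Bigr)\norm z-8qr\abs{v_i}.
\]
Together with \eqref{eq:upper} this gives $(q\theta/32-24\zeta)\norm z\le10qr\abs{v_i}$. The coefficient on the left is at least $q\theta/50$, which proves the stated bound. Finally, $v_i=0$ would force $v=0$, which is not feasible.
\end{proof}

\section{Lower bounds on non-Gaussianity}\label{sec:nongauss}

In this section $0<\theta\le1/4$, and $S$ is a real random variable with $t_\theta:=t_\theta(S)<\infty$. It is classical that a distribution with the first $2k$ moments of a Gaussian is within $O(1/\sqrt k)$ of it in Kolmogorov distance. We need a version for characteristic functions on a short interval. We obtain it by comparing the moments of a bounded trigonometric function of $S$.

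\begin{lemma}\label{lem:fit}
Let $k\ge1$ be an integer. Suppose that $\abs{\phi_S(t)-e^{\ii\mu t-\sigma^2t^2/2}}\le(\theta/k)^{6k}$ for $\abs t\le t_\theta$. Then $\sigma t_\theta\ge\theta$ and $d_K(S,N(\mu,\sigma^2))\le K_0/\sqrt k$.
\end{lemma}

\begin{proof}
Let $u=\theta/k$ and $\eta=u^{6k}\le\theta/1024$. By \eqref{eq:V}, $\theta/7\le\sigma^2t_\theta^2/3+2\eta$. Hence $\sigma^2t_\theta^2\ge\theta/4\ge\theta^2$. So $\bar S=(S-\mu)/\sigma$ satisfies
\[
\abs{\phi_{\bar S}(t)-e^{-t^2/2}}\le\eta\qquad(\abs t\le\theta).
\]
Let $G$ be a standard Gaussian, and put $a=u^2$, $Y=\sin(a\bar S)/a$ and $Y_0=\sin(aG)/a$. For $j\le2k$, the function $\sin^j(ax)$ is a combination of exponentials $e^{\ii\tau x}$ with $\abs\tau\le2ka\le\theta$, and its coefficients have absolute sum at most $1$. Thus
\[
\abs{\E Y^j-\E Y_0^j}\le\eta a^{-2k}=u^{2k}\qquad(1\le j\le2k).
\]
Moreover $\E Y_0^{2k}\le\E G^{2k}=(2k)!/(2^kk!)$ and $\E\abs{Y_0-G}\le a^2\E\abs G^3/6\le a^2$. Expand $\phi_Y$ and $\phi_{Y_0}$ to order $2k-1$ by Taylor's theorem. For $t\ge0$ we get
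\[
\abs{\phi_Y(t)-e^{-t^2/2}}\le u^{2k}te^t+\frac{2(t^2/2)^k}{k!}+a^2t .
\]
Apply \eqref{eq:esseen} with $L=\sqrt k/2$, and use $k!\ge(k/e)^k$:
\[
d_K(Y,G)=O\bigl(u^{2k}e^L+(e/8)^k+a^2L+1/L\bigr)=O(1/\sqrt k).
\]
It remains to pass from $Y$ to $\bar S$. By \eqref{eq:truncation}, $\Pr[\abs{\bar S}>2/u]\le u^2/3+2\eta$. If $\abs{\bar S}\le2/u$, then $\abs{\bar S-Y}\le a^2(2/u)^3/6=4u/3$. The density of $G$ is bounded, so $d_K(\bar S,G)\le d_K(Y,G)+O(u)=O(1/\sqrt k)$.
\end{proof}

\begin{lemma}\label{lem:nu}
\begin{enumerate}
\item If $d_K(S,G)\ge\kappa$ for every Gaussian $G$, then $\nu_\theta(S)\ge(\theta/k)^{6k}$ with $k=\lfloor K_0^2/\kappa^2\rfloor+1$.
\item If $S$ is stable with index $\alpha\in(0,2)$, then $\nu_\theta(S)\ge\theta(2-\alpha)/120$.
\item If $S$ satisfies \eqref{eq:damped}, then $\nu_\theta(S)\ge(\theta\Delta_4/R)^{K_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~1 is immediate from Lemma~\ref{lem:fit}.

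For part~2, we have $\abs{\phi_S(t)}=e^{-\abs{ct}^\alpha}$ for some $c>0$. By \eqref{eq:V}, $2(ct_\theta)^\alpha\ge\theta/7$. So there is $t\le t_\theta$ with $(ct)^\alpha=b:=\theta/14$. Every Gaussian characteristic function $\phi$ satisfies $\abs{\phi(t)}=\abs{\phi(t/2)}^4$. Therefore
\[
5\nu_\theta(S)\ge\abs{\phi_S(t)}-\abs{\phi_S(t/2)}^4=e^{-b}-e^{-2^{2-\alpha}b}\ge e^{-4b}\,b\,(2-\alpha)\log2\ge\theta(2-\alpha)/24 .
\]

For part~3, fix $\mu$ and $\sigma$, and let $\eta$ be the supremum in the definition of $\nu_\theta$. Let $k_0=\lceil400K_0^2\rceil$. If $\eta>(\theta/k_0)^{6k_0}$, we already have a bound of the required form. Otherwise Lemma~\ref{lem:fit} gives $d_K(S,N(\mu,\sigma^2))\le1/20$ and $\sigma t_\theta\ge\theta$. Let $T=S-S'$. The first condition in \eqref{eq:damped} yields
\begin{equation}\label{eq:mass}
\Pr[\abs T\le2R]\ge\tfrac12-e^{-4}\ge0.4 .
\end{equation}
Conditioning on $S'$ bounds the same probability above by $0.1+4R/(\sigma\sqrt{2\pi})$. Hence $\sigma\le6R$ and $t_\theta\ge\theta/(6R)$.

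Let $G\sim N(0,2\sigma^2)$, so that $\abs{\phi_T-\phi_G}\le2\eta$ on $[-t_\theta,t_\theta]$. Let $r\ge R$. For $j\in\{0,2,4\}$ put $m_j(T)=\E[(T/r)^je^{-T^2/r^2}]\in[0,1]$, and define $m_j(G)$ in the same way. By Fourier inversion, $m_j(T)=\int h_j(\tau)\phi_T(\tau/r)\,d\tau$ for a fixed Schwartz function $h_j$. Splitting the integral at $\abs\tau=rt_\theta$ gives
\[
\abs{m_j(T)-m_j(G)}=O\bigl(\eta+(rt_\theta)^{-5}\bigr).
\]
Now $\cum_4(T_r)=r^4(m_4m_0-3m_2^2)/m_0^2$, and $m_0(T)\ge1/2$. The expression $m_4m_0-3m_2^2$ vanishes for $G$, because a damped Gaussian is Gaussian. So for an absolute constant $K\ge1$,
\[
\Delta_4\le\abs{\cum_4(T_r)}\le Kr^4\eta+\frac Kr\Bigl(\frac{6R}\theta\Bigr)^5 .
\]
Take $r=2K(6R/\theta)^5/\Delta_4$ to get $\eta\ge\Delta_4/(2Kr^4)$. In both cases the constant factors can be absorbed into the exponent $K_2$, since $\theta\Delta_4/R\le1/4$.
\end{proof}

\section{Putting things together}\label{sec:together}

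\begin{algorithm}[ht]
\caption{ICA with arbitrary tails}\label{alg:main}
\begin{algorithmic}[1]
\Require Samples of $X=AS$, parameters $p,\Delta,\eps$.
\Ensure A separating matrix $W$.
\State Let $\theta=10^{-9}p/n^3$ and $\zeta=10^{-8}p\,\eps\,\theta^2$.
\State Run Subroutine~\ref{sub:whiten} to get $B$ and $X^{(0)}$.
\State Run Subroutine~\ref{sub:diag} on fresh samples of $Y=B(X-X^{(0)})$ to get $\tilde M$ and $u_1,\dots,u_n$.
\State Let $\tilde B=\sqrt\theta\,\tilde M^{-1/2}B$. For each $l\in[n]$, run Subroutine~\ref{sub:lp} with $u=u_l$ on fresh samples of $D=\tilde B(X-X')$ to get $x^{(l)}$.
\State Return the matrix $W$ whose $l$th row is $x^{(l)T}\tilde B$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the conclusions of Lemmas~\ref{lem:whiten} and~\ref{lem:diag}. Since $\nu_\theta(Z_i)=\nu_\theta(S_i)$, part~1 asks us to prove \eqref{eq:separation} for every good index. We have
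\[
\tilde BA=U\diag(\ell_j),\qquad\ell_j:=\lambda_j\sqrt{\theta/d_j}.
\]
By \eqref{eq:d}, $\theta/d_j\le14$, and so $\ell_j\le\sqrt{28}<6$. Thus $D=UT$, where the coordinates
\[
T_j=\ell_j(S_j-S_j')=\sqrt{\theta/d_j}\,(Z_j-Z_j')
\]
are independent and symmetric.

We check the other hypotheses of Lemma~\ref{lem:lp}. By \eqref{eq:d},
\[
\E\min\{T_j^2,1\}\ge\min\{1,\theta/d_j\}\,V_{Z_j}(1)\ge\theta/2 .
\]
By $V_{Z_j}(1)\le4\E\min\{Z_j^2,1\}$ and property (b),
\[
\Pr[\norm T>1]\le\sum_j\E\min\{T_j^2,1\}\le14\sum_jV_{Z_j}(1)\le\frac{56}{400}<\frac12 .
\]
Fix a good index $i$, and let $\eps'=\eps\theta/3000$ and $r=\ell_i\eps'\le1$. By Lemma~\ref{lem:smallball},
\[
q=\Pr[\abs{S_i-S_i'}\le\eps']\ge p\eps'/5,
\]
so $\zeta\le q\theta/2400$. Lemma~\ref{lem:lp} now applies to $v=U^Tx^{(\pi(i))}$. Row $\pi(i)$ of $WA$ has entries $v_j\ell_j$. We get $v_i\ell_i\neq0$ and
\[
\Bigl(\sum_{j\ne i}v_j^2\ell_j^2\Bigr)^{1/2}\le6\cdot\frac{500\,\ell_i\eps'\abs{v_i}}\theta=\eps\,\abs{v_i\ell_i},
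\]
which is \eqref{eq:separation}. The total failure probability is at most $0.02+0.04+0.01<1/10$.

The number of samples is dominated by $N=O(n^6\Delta^{-8}\theta^{-4}\zeta^{-2})=O(n^{30}p^{-10}\Delta^{-8}\eps^{-2})$. Each evaluation of $f_H$ takes $O(Jn^2)$ operations. Each of the $n$ linear programs has $O(n/\zeta^2)$ variables and constraints. This proves part~1.

For part~2, run the algorithm with accuracy $\eps_0=\eps/(12n)$. If it succeeds, then after permuting and rescaling the rows of $W$ we have $WA=I+F$ with $\norm F\le\norm F_F\le\sqrt n\,\eps_0\le1/2$. Since $\norm A\le\sqrt n$,
\[
\norm{W^{-1}-A}=\norm{A((I+F)^{-1}-I)}\le2n\eps_0 .
\]
Normalizing a column at most doubles its distance from a unit vector. So the normalized columns of the inverse of the actual output are within $\eps/3$ of the columns of $A$, up to signs and order.

Define the distance between two lists of $n$ vectors as the minimum, over signs and permutations, of the largest distance between corresponding vectors. It satisfies the triangle inequality and can be computed by bipartite matching. Make $O(\log(2/\delta))$ independent runs. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the resulting lists are within $\eps/3$ of $A$. Output a list that is within $2\eps/3$ of more than half of the lists. On that event such a list exists, and any such list is within $\eps$ of $A$.
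\end{proof}

The linear programs need not be solved exactly. Lemma~\ref{lem:lp} tolerates an additive error $qr$, and $\ell_i\ge\sqrt{2\theta/3}/\rho_i$ by \eqref{eq:lambda} and \eqref{eq:d}. So it suffices to reach the optimal value to $O(\log(n\max_i\rho_i/(p\eps)))$ bits. This is logarithmic in the largest source value seen in the whitening phase.

\begin{proof}[Proof of Theorem~\ref{thm:kolmogorov}]
Apply Theorem~\ref{thm:main} with $\Delta=(\theta/k)^{6k}$ from part~1 of Lemma~\ref{lem:nu}. Here $k=O(1/\kappa^2)$, so $1/\Delta=(n/(p\kappa))^{O(1/\kappa^2)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
Part~1 follows from Theorem~\ref{thm:main} and part~2 of Lemma~\ref{lem:nu}.

For part~2 we must first normalize the sources. Let $T=S_i-S_i'$ and $a=(\Delta_4/8)^{1/4}$. Since $T_R$ is symmetric, $\abs{\cum_4(T_R)}\le2\E T_R^4$. By \eqref{eq:damped},
\[
\Delta_4\le4\E\bigl[T^4e^{-T^2/R^2}\bigr]\le4a^4+4R^4\Pr[\abs T\ge a].
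\]
So $\Pr[\abs T\ge a]\ge\Delta_4/(8R^4)$. By \eqref{eq:mass} and Lemma~\ref{lem:smallball}, $\Pr[\abs T\le a]\ge a/(25R)\ge\Delta_4/(50R)$. Thus the model $X/a=A(S/a)$, which has the same matrix $A$, has $p$-normalized sources with $p=\Delta_4/(50R^4)$. Apply Theorem~\ref{thm:main} to it with $\Delta=(\theta\Delta_4/R)^{K_2}$, as allowed by part~3 of Lemma~\ref{lem:nu}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGNR} J.~Anderson, N.~Goyal, A.~Nandi and L.~Rademacher. Heavy-tailed independent component analysis. In \emph{FOCS}, 2015. arXiv:1509.00727.

\bibitem{AGNR2} J.~Anderson, N.~Goyal, A.~Nandi and L.~Rademacher. Heavy-tailed analogues of the covariance matrix for ICA. In \emph{AAAI}, 2017. arXiv:1702.06976.

\bibitem{AY} A.~Auddy and M.~Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

\bibitem{Boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

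\bibitem{BG} B.~Buchmann and R.~Gr\"ubel. Decompounding: an estimation problem for Poisson random sums. \emph{Annals of Statistics} 31, 2003.

\bibitem{Cardoso} J.-F. Cardoso. Source separation using higher order moments. In \emph{ICASSP}, 1989.

\bibitem{CB} A.~Chen and P.~J. Bickel. Consistent independent component analysis and prewhitening. \emph{IEEE Transactions on Signal Processing} 53:3625--3632, 2005.

\bibitem{Comon} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing} 36:287--314, 1994.

\bibitem{DL} N.~Delfosse and P.~Loubaton. Adaptive blind separation of independent sources: a deflation approach. \emph{Signal Processing} 45, 1995.

\bibitem{DKS} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem{Durrett} R.~Durrett. \emph{Probability: Theory and Examples}, 5th edition. Cambridge University Press, 2019.

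\bibitem{Forre} P.~Forr\'e. Foundations of independent component analysis. arXiv:2608.13229, 2026.

\bibitem{FJK} A.~Frieze, M.~Jerrum and R.~Kannan. Learning linear transformations. In \emph{FOCS}, 1996.

\bibitem{GVX} N.~Goyal, S.~Vempala and Y.~Xiao. Fourier PCA and robust tensor decomposition. In \emph{STOC}, 2014. arXiv:1306.5825.

\bibitem{IP} P.~Ilmonen and D.~Paindaveine. Semiparametrically efficient inference based on signed ranks in symmetric independent component models. \emph{Annals of Statistics} 39, 2011.

\bibitem{Kidmose} P.~Kidmose. Independent component analysis using the spectral measure for alpha-stable distributions. In \emph{IEEE-EURASIP Workshop on Nonlinear Signal and Image Processing}, 2001.

\bibitem{OSE} H.~Oja, S.~Sirki\"a and J.~Eriksson. Scatter matrices and independent component analysis. \emph{Austrian Journal of Statistics} 35, 2006.

\bibitem{QSW} Q.~Qu, J.~Sun and J.~Wright. Finding a sparse vector in a subspace: linear sparsity using alternating directions. \emph{IEEE Transactions on Information Theory} 62, 2016.

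\bibitem{SWW} D.~A. Spielman, H.~Wang and J.~Wright. Exact recovery of sparsely-used dictionaries. In \emph{COLT}, 2012.

\bibitem{Yeredor} A.~Yeredor. Blind source separation via the second characteristic function. \emph{Signal Processing} 80:897--902, 2000.

\bibitem{YWS} Y.~Yu, T.~Wang and R.~J. Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102, 2015.

\end{thebibliography}
\end{document}
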